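\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Proving the Equivalence of Heated Oil Pipeline Relaxations\\ Via Elimination of Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running a heated oil pipeline at least cost is a mixed integer nonlinear program with nonconvex friction equations. Yang, Huang, Dai and Li proved that replacing these equations by convex inequalities preserves the value of the continuous relaxation, provided that each upper bound on an outlet temperature is attainable. This paper gives a simpler proof under the same hypotheses. Eliminating the heads of a pipe leaves one inequality for each ordered pair of its points. The convex relaxation supplies the inequalities for one order, and the attainable temperature bound supplies those for the other, in one line each. The argument also describes the difference between the two relaxations exactly when the bounds are not attainable.

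\medskip
\noindent\emph{Key words:} Heated oil pipeline problem; MINLP; Convex relaxation; Fourier--Motzkin elimination
\end{abstract}

\section{Introduction}

Viscous crude oil is pumped and heated at stations along a pipeline. Warmer oil loses less head to friction, so fuel burnt in the furnaces saves electricity in the pumps. The heated oil pipeline (HOP) problem asks for the cheapest operation that keeps all heads and temperatures within their limits.

Optimization models for oil pipelines go back at least to \citet{gopal}. \citet{yang}, who review the later literature, wrote the HOP problem as a mixed integer nonlinear program (MINLP). Their main theorem, Theorem~1, says that a nonconvex and a convex relaxation of this program have the same value when the upper bounds on the outlet temperatures are attainable. It is the basis of their global algorithm, and theirs is the only earlier proof of it that we know. For water networks, exactness of relaxed head loss equations was studied by \citet{ft} and \citet{fds}, using pressure reducing valves, and by \citet{sk}, using a penalty term. In the HOP problem the head is bounded on both sides all along a pipe, but it can be regulated only at the stations.

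The tool used here is classical. Finitely many lower and upper bounds on one real variable are consistent exactly when no lower bound exceeds an upper bound. This is one step of Fourier--Motzkin elimination. It yields the known pairwise feasibility conditions for passive gas networks; see \citet{gotzes} and \citet{labbe}.

This paper makes two contributions. Firstly, we show that after two head bounds per pipe are narrowed, this step reduces the equivalence theorem to two one-line estimates. The proof includes the recovery of solutions in Lemma~2 of \citet{yang}, and it relies on no cited result. Secondly, the same estimates give a necessary and sufficient condition for recovery. As a consequence, one temperature threshold per pipe can replace the preprocessing that \citet{yang} run at every branch-and-bound node.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:relax} states the equivalence theorem and compares the two proofs. Section~\ref{sec:alg} gives the algorithmic consequences, and section~\ref{sec:end} concludes. The proofs are in the Appendix.

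\section{The MINLP Model}\label{sec:model}

The model is that of \citet{yang}, with shorter names for the variables.

\subsection{Problem Descriptions and Notations}

There are $N$ stations. For $j=1,\dots,N-1$, pipe $j$ leads from station $j$ to station $j+1$, and the points $r=0,\dots,n_j$ divide it into $n_j\ge1$ segments. The head and the temperature at point $r$ are $H_{jr}$ and $T_{jr}$. Thus $H_{j0}$ and $T_{j0}$ are the outlet values of station $j$, and
\[
H^{in}_{j+1}:=H_{jn_j},\qquad T^{in}_{j+1}:=T_{jn_j}
\]
are the inlet values of station $j+1$. The values $H^{in}_1$ and $T^{in}_1$ are given. Segment $r$ has friction $F_{jr}$ and average temperature $T^{ave}_{jr}$.

Station $j$ runs $x_j$ constant speed pumps, each of given head $H^{CP}_j$, and $y_j$ shifted speed pumps of total head $\Delta H^{SP}_j$. It heats the oil by $\Delta T_j$. Put $z=(x,y)$. We call $v=(z,\Delta H^{SP},\Delta T)$ the \emph{control}, and an assignment of values to all variables a \emph{scheme}.

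\subsection{The Constraints and the Cost}

For each pipe $j$ and $r=1,\dots,n_j$, the flow satisfies
\begin{gather}
H_{jr}=H_{j,r-1}-F_{jr}-\Delta Z_{jr},\label{head}\\
F_{jr}=f(T^{ave}_{jr},Q_{jr},D_{jr})\,L_{jr},\label{fric}\\
T_{jr}=E_{jr}+(T_{j,r-1}-E_{jr})e^{-\alpha_{jr}L_{jr}},\qquad
T^{ave}_{jr}=\tfrac13T_{j,r-1}+\tfrac23T_{jr}.\label{temp}
\end{gather}
The constants are the elevation difference $\Delta Z_{jr}$, the flow $Q_{jr}$, the diameter $D_{jr}$, the length $L_{jr}\ge0$, the cooling rate $\alpha_{jr}$, and the sum $E_{jr}$ of the ground temperature and the friction heat term. The friction law $f$ is defined for positive temperatures. For $j=1,\dots,N-1$, the station constraints are
\begin{gather}
H^{in}_j+x_jH^{CP}_j+\Delta H^{SP}_j\ge H_{j0},\label{station}\\
y_j\underline H^{SP}_j\le\Delta H^{SP}_j\le y_j\overline H^{SP}_j,\qquad
T_{j0}=T^{in}_j+\Delta T_j,\qquad \Delta T_j\ge0,\label{equip}
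\end{gather}
and the bounds are
\begin{gather}
\underline H_{jr}\le H_{jr}\le\overline H_{jr},\qquad r=0,\dots,n_j,\label{hbound}\\
\underline T_j\le T_{j0}\le\overline T_j,\qquad
\underline T^{in}_{j+1}\le T^{in}_{j+1}\le\overline T^{in}_{j+1},\qquad
\underline z\le z\le\overline z.\label{obound}
\end{gather}
Here $\underline z$ and $\overline z$ are integer vectors. The cases $r=0$ and $r=n_j$ of \eqref{hbound} are the outlet and inlet head bounds of the stations. The cost $C(v)$ of electricity and fuel is a linear function of the control, whose coefficients will play no role. The problem is
\[
\text{(HOP)}\qquad \min\ C(v)\quad\text{s.t.}\quad\eqref{head}\text{--}\eqref{obound},\quad z\text{ integer}.
\]
A control is called \emph{feasible} for a problem if it is part of a feasible scheme. By \eqref{temp} and \eqref{equip}, the control determines all temperatures.

\section{The Two Relaxations and Their Equivalence}\label{sec:relax}

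\subsection{The Nonconvex and Convex Relaxations of (HOP)}

Dropping the integrality of $z$ gives the nonconvex relaxation (HOPnr1). The relaxation (HOPnr2) is obtained from (HOPnr1) by replacing \eqref{fric} with
\begin{equation}\label{relax}
F_{jr}\ge f(T^{ave}_{jr},Q_{jr},D_{jr})\,L_{jr}.
\end{equation}
It is a convex program under the following assumption, which is Assumption~2 of \citet{yang}.

\begin{assumption}\label{ass:f}
Each function $f(\cdot,Q_{jr},D_{jr})$ is convex and nonincreasing on $(0,\infty)$.
\end{assumption}

\subsection{The Equivalence Theorem}

By \eqref{temp}, each $T^{ave}_{jr}$ is an affine function of the outlet temperature $\theta=T_{j0}$ with positive slope. The true head loss from point $0$ to point $r$ is
\[
W_{jr}(\theta):=\sum_{t=1}^r\Big[f\big(T^{ave}_{jt}(\theta),Q_{jt},D_{jt}\big)L_{jt}+\Delta Z_{jt}\Big],\qquad r=0,\dots,n_j.
\]
Under Assumption~\ref{ass:f} every summand is nonincreasing in $\theta$, so
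\begin{equation}\label{mono}
W_{jq}-W_{jp}\ \text{ is nonincreasing in $\theta$ whenever } p<q.
\end{equation}

The next statement contains both Lemma~2 and Theorem~1 of \citet{yang}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:f} hold. Suppose that for each $j=1,\dots,N-1$ some feasible scheme of (HOPnr1), which may depend on $j$, has $T_{j0}=\overline T_j$. Then (HOPnr1) and (HOPnr2) have the same feasible controls. In particular, every feasible scheme of (HOPnr2) yields a feasible scheme of (HOPnr1) of equal cost, and the two optimal values coincide.
\end{theorem}

The reason is that heads within given bounds exist as soon as the loss between any two points is neither too large nor too small for those bounds. A relaxed scheme overstates every loss, which shows that none is too large. The hottest scheme understates every loss, which shows that none is too small.

\begin{remark}
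Three ideas are taken from \citet{yang}: keeping the control fixed, comparing with the hottest scheme, and preserving \eqref{station} by letting outlet heads fall and inlet heads rise. Their proof repairs the relaxed scheme by a correction $M_j$, defined from the most violated upper bound and the larger of two reference heads at that point. It separates three cases, according to whether the friction is already exact and whether the correction vanishes. In the last case it checks the upper bounds, the lower bounds upstream and the lower bounds downstream in turn. Elimination removes the correction, the distinguished point and these cases. What is left to verify is the pair of estimates \eqref{large} and \eqref{small} in the Appendix.
\end{remark}

\section{Preprocessing and the Branch-and-Bound Algorithm}\label{sec:alg}

This section records two consequences of the proof. Its regularity assumption is not needed for Theorem~\ref{thm:main}.

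\begin{assumption}\label{ass:reg}
The bounds in \eqref{hbound} and \eqref{obound} define nonempty bounded intervals, and $T^{ave}_{jr}(\underline T_j)>0$ for all $j$ and $r$.
\end{assumption}

\subsection{A Preprocessing Threshold}

The proof of Theorem~\ref{thm:main} uses the hottest scheme only to show that
\[
G_j(\theta):=\min_{0\le p<q\le n_j}\big\{W_{jq}(\theta)-W_{jp}(\theta)+\overline H_{jq}-\underline H_{jp}\big\}
\]
is nonnegative at $\theta=T_{j0}$. Single terms of this minimum already occur as necessary conditions in Lemmas~3 and~4 of \citet{yang}. Taken together they are also sufficient.

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{ass:f} and~\ref{ass:reg} hold.
\begin{enumerate}
\item[(i)] A control is feasible for (HOPnr1) if and only if it is feasible for (HOPnr2) and $G_j(T_{j0})\ge0$ for all $j$.
\item[(ii)] If $G_j(\underline T_j)<0$ for some $j$, then (HOPnr1) is infeasible. Otherwise the numbers
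\[
\tau_j:=\max\{\theta\in[\underline T_j,\overline T_j]: G_j(\theta)\ge0\}
\]
exist, and (HOPnr1) has the same feasible controls as (HOPnr2) with each $\overline T_j$ replaced by $\tau_j$.
\end{enumerate}
\end{theorem}

The threshold $\tau_j$ depends only on the data of pipe $j$, and not on $\underline z$ or $\overline z$. It is therefore computed once, for instance by bisection. The strict monotonicity of $f$ that \citet{yang} assume for their preprocessing is not required. The following example shows that some tightening is necessary.

\begin{example}
Take one pipe with two segments of unit length, no cooling, $f=2/T$, and elevation differences $0$ and $-3$. The head bounds at the three points are $[0,2]$, $[0,2]$ and $[0,1]$, and all temperature bounds are $[1,2]$. The oil enters with head $0$ and temperature $1$. There is a single shifted speed pump of range $[0,2]$, and $C=2\Delta H^{SP}_1+\Delta T_1$. Then $G_1(\theta)=2/\theta-2$, so $\tau_1=1$. The value of (HOPnr1) is $4$, attained with heads $(2,0,1)$. Without tightening, (HOPnr2) admits $\theta=2$, heads $(1,0,1)$ and frictions $(1,2)$, at cost $3$.
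\end{example}

\subsection{The Branch-and-Bound Algorithm}

By Theorem~\ref{thm:threshold}, (HOP) is either infeasible or has the feasible controls of a convex MINLP. The standard tree search of \citet{dakin} then applies. Start with the box $[\underline z,\overline z]$ and no incumbent, and treat each open box as follows.
\begin{enumerate}
\item[(a)] Solve (HOPnr2) on the box, with the bounds $\tau_j$. Close the box if this problem is infeasible or its value is at least the cost of the incumbent.
\item[(b)] Otherwise, if the minimizer has integer $z$, make its control the incumbent and close the box.
\item[(c)] Otherwise, choose a coordinate $z_i$ with fractional value $\zeta$, and replace the box by its two parts $z_i\le\lfloor\zeta\rfloor$ and $z_i\ge\lceil\zeta\rceil$.
\end{enumerate}
This search has the guarantees that Theorems~2 and~3 of \citet{yang} give for their algorithm. As in that paper, scalar equations and convex subproblems are taken to be solved exactly.

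\begin{theorem}\label{thm:bb}
Let Assumptions~\ref{ass:f} and~\ref{ass:reg} hold, and let $G_j(\underline T_j)\ge0$ for all $j$. The search ends after finitely many boxes. If (HOP) is feasible, the final incumbent is a globally optimal control. Otherwise no incumbent is found.
\end{theorem}

\section{Some Concluding Remarks}\label{sec:end}

The equivalence of the two relaxations comes from the order of the points along a pipe. Its proof uses the friction and cooling laws only through \eqref{mono}, so convexity matters only for computation. Since the control is never changed, the proof also covers any cost that depends on the control alone, including nonlinear pump and furnace efficiencies of that form. It does not cover friction heat that varies with $F_{jr}$, an extension raised by \citet{yang}, because changing the frictions would then change the temperatures.

\section*{Appendix. Proofs of Theorems}

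\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every feasible scheme of (HOPnr1) is feasible for (HOPnr2). Conversely, take a feasible scheme of (HOPnr2) and keep its control and temperatures. We must find heads and frictions satisfying \eqref{head}, \eqref{fric}, \eqref{station} and \eqref{hbound}.

Fix a pipe and drop the index $j$. Let $\theta\le\overline T$ be its outlet temperature and $a_0,\dots,a_n$ its heads in the given scheme. Let $[l_r,u_r]$ be the bounds \eqref{hbound}, narrowed in two places:
\[
u_0:=a_0,\qquad l_n:=a_n.
\]
Then $a_r\in[l_r,u_r]$ for all $r$. If every pipe receives new heads within its narrowed bounds, no outlet head rises and no inlet head falls, so both \eqref{station} and \eqref{hbound} hold.

Define the frictions by \eqref{fric}. The solutions of \eqref{head} are then $H_r=c-W_r(\theta)$ with $c\in\mathbb R$. The choice $c=\max_p\{l_p+W_p(\theta)\}$ puts every $H_r$ in $[l_r,u_r]$, provided that
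\[
l_p+W_p(\theta)\le u_q+W_q(\theta)\qquad\text{for all }p,q\in\{0,\dots,n\}.
\]
For $q\le p$, summing \eqref{head} and using \eqref{relax} in the given scheme yields
\begin{equation}\label{large}
W_p(\theta)-W_q(\theta)\le a_q-a_p\le u_q-l_p.
\end{equation}
For $p<q$ we have $p\ne n$ and $q\ne0$, so $l_p$ and $u_q$ are the original bounds. Let $b_0,\dots,b_n$ be the heads of this pipe in a feasible scheme of (HOPnr1) with outlet temperature $\overline T$. By \eqref{mono},
\begin{equation}\label{small}
W_q(\theta)-W_p(\theta)\ge W_q(\overline T)-W_p(\overline T)=b_p-b_q\ge l_p-u_q.
\end{equation}
Hence the control is feasible for (HOPnr1). The remaining claims follow because the cost depends only on the control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) A feasible scheme of (HOPnr1) is feasible for (HOPnr2), and for $p<q$ it satisfies
\[
W_{jq}(T_{j0})-W_{jp}(T_{j0})=H_{jp}-H_{jq}\ge\underline H_{jp}-\overline H_{jq}.
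\]
Thus $G_j(T_{j0})\ge0$. For the converse, repeat the proof of Theorem~\ref{thm:main}. The hottest scheme enters it only in \eqref{small}, and the inequality between the two ends of \eqref{small} is now given by $G_j(\theta)\ge0$.

(ii) By \eqref{mono}, $G_j$ is nonincreasing on $[\underline T_j,\overline T_j]$. It is continuous there, since a convex function on $(0,\infty)$ is continuous. The part of this interval where $G_j\ge0$ is therefore empty if $G_j(\underline T_j)<0$, and is a closed interval $[\underline T_j,\tau_j]$ otherwise. Now apply (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
Each subproblem has a compact feasible set, so it has a minimizer whenever it is feasible. Step (c) partitions the integer points of a box into two nonempty sets. As the initial box has finitely many integer points, the search ends.

By Theorem~\ref{thm:threshold}, every incumbent is a feasible control of (HOP). Conversely, let $v$ be any feasible control of (HOP). Its part $z$ lies in some box that is closed in step (a) or (b). By Theorem~\ref{thm:threshold}, $v$ is feasible for the subproblem of that box. Once the box is closed, there is thus an incumbent whose cost is at most the value of the subproblem, and so at most $C(v)$. Later incumbents are cheaper still.
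\end{proof}

\end{document}
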